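\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\CD}{{\sc Competitive Diffusion}}

\begin{document}

\title{Short Hardness Proofs for Competitive Diffusion on (Un)weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the competitive diffusion game, several players each plant an opinion at one
vertex of a graph, the opinions spread along the edges, and each player is paid
for the vertices she wins. Ito \emph{et al.} proved that deciding the existence
of a pure Nash equilibrium is W[1]-hard on unweighted graphs, with the number of
players as the parameter. We give a short proof of this theorem by a reduction
from {\sc Dominating Set}, which yields the stronger conclusion of
W[2]-hardness. We also give short proofs of their two other hardness theorems:
the problem is NP-complete for series-parallel graphs (of two components) with
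positive integer weights, and for forests, indeed for trees, with arbitrary
integer weights.
\end{abstract}

\section{Introduction}

Firms that advertise by word of mouth compete for the same users of a social
network, so the best user for one firm to approach depends on whom the others
approach. Alon \emph{et al.}~\cite{Alon} modeled this situation by the
\emph{competitive diffusion game}, and Ito \emph{et al.}~\cite{Ito} extended the
model to networks whose users have weights. We begin with its rules.

A game $(k,G,w)$ has $k$ players, an undirected graph $G=(V,E)$, and weights
$w:V\to\mathbb{Z}$, written in binary. The graph is \emph{unweighted} if all
weights are one. At time one, every player picks a vertex, her \emph{seed}. She
\emph{dominates} it if nobody shares it, and a shared seed becomes
\emph{neutral}. At each later time, every vertex that is still neither dominated
nor neutral looks at its neighbors dominated at earlier times. If there are such
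neighbors and they all belong to one player, she dominates the vertex. If they
belong to two or more players, it becomes neutral. When nothing changes any
more, the vertices dominated by a player form her \emph{region}, whose total
weight is her \emph{utility}.

A choice of seeds for all players is a \emph{strategy profile}. A vertex that is
not a seed is \emph{vacant}. A player \emph{moves} when she changes her seed
while the others keep theirs, and a profile is a \emph{(pure) Nash equilibrium}
if no move raises the utility of the mover. The problem {\CD} asks whether a
given game has a Nash equilibrium. We write $[n]=\{1,\dots,n\}$.

Two players always have an equilibrium on an unweighted tree~\cite{Small}, but
need not have one on a graph of diameter two~\cite{Takehara}. Bulteau \emph{et
al.}~\cite{Bulteau} studied more players on paths, cycles, grids and hypercubes.
Etesami and Ba\c{s}ar~\cite{Etesami} showed that {\CD} is NP-hard, adapting a
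reduction of D\"urr and Thang~\cite{Durr} for Voronoi games. Ito \emph{et
al.}~\cite[Theorems 1--3]{Ito} then proved that it is
(i) W[1]-hard on unweighted graphs, with the number of players as the parameter;
(ii) NP-complete on series-parallel graphs with nonnegative weights; and
(iii) NP-complete on forests of two components with arbitrary weights.

Our main contribution is a simpler proof of (i). The reductions in
\cite{Durr,Etesami,Ito} encode an instance in one component, and add a second
component that offers a fixed utility to anyone who moves there. They must then
determine how all the players in the first component can earn that much. For
(i), Ito \emph{et al.} start from {\sc Independent Set}, equalize the degrees,
add a hub with $\Theta(n^3)$ leaves, check the moves of three kinds of players,
and locate the players of an arbitrary equilibrium through four claims.

We use the second component in the opposite way: it attracts three players and
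leaves one of them with utility at most one. That player stays only if she
cannot win two vertices elsewhere, and this forces the other seeds to encode a
dominating set. We never need to find out where those seeds are or what exactly
they earn. In the converse direction, one observation handles all players
together: on an unweighted graph, distinct seeds form an equilibrium whenever
every vertex has a neighbor among them. The reduction gives W[2]-hardness, which
implies (i). We then give short proofs of (ii), with positive weights, and of
(iii), for trees as well. The algorithms of \cite{Ito} are not treated here.

Several building blocks are borrowed. The two-component scheme is that of
\cite{Durr,Etesami,Ito}, and our component $A$ is the one of \cite{Ito} with its
central path shortened by one vertex. The split graph in
Section~\ref{ssec:unweighted} is a standard encoding of domination
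(cf.~\cite{Bertossi}). Moves toward an uncovered element already occur in
\cite{Durr,Etesami}. The weighted constructions modify those of \cite{Ito}, from
which we take the five-cycles, the tight total weight, the stars blocked by
pairs of players, and the two players who compete for a hub.

Section~\ref{sec:complexity} contains all the proofs, in the order (i), (ii),
(iii).

\section{Complexity of {\CD}}\label{sec:complexity}

Section~\ref{ssec:unweighted} proves the main theorem and uses nothing from the
weighted cases in Sections~\ref{ssec:positive} and~\ref{ssec:arbitrary}. We rely
throughout on two facts that are immediate from the rules.
\begin{description}
\item[(F1)] A player who shares her seed has an empty region. The region of any
other player is connected, and contains her seed and no other seed.
\item[(F2)] Suppose a vacant vertex $v$ is adjacent to the unshared seed of a
player $p$. Then no player other than $p$ dominates $v$. If $v$ is adjacent to
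no other seed, then $p$ dominates $v$ at time two.
\end{description}

\subsection{Unweighted Graphs}\label{ssec:unweighted}

\begin{theorem}\label{thm:main}
With the number of players as the parameter, {\CD} on unweighted graphs is
W[2]-hard, and hence W[1]-hard.
\end{theorem}

An instance of {\sc Dominating Set} consists of a graph $G=(V,E)$ and an integer
$k$. The question is whether some set $D\subseteq V$ of size at most $k$ meets
$N[v]$ for every $v\in V$, where $N[v]$ consists of $v$ and its neighbors in
$G$. This problem is W[2]-complete with parameter $k$~\cite{Downey}. Let
$n=|V|$. We assume $2\le k\le n$, since the other instances can be solved in
polynomial time.

\smallskip\noindent
[Construction of $G'$ and $w'$]

The graph $G'$ has two components $A$ and $B$, and $w'$ is identically one.
\begin{itemize}
\item The tree $A$ is a path $x,c,y$ with $3n+2$ leaves attached to each of $x$
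and $y$.
\item The graph $B$ consists of a clique on $V$ and, for each $v\in V$, a new
vertex $\bar v$ whose neighbors are the vertices of $N[v]$.
\end{itemize}

The construction takes polynomial time, and the game will have $k+3$ players.
Theorem~\ref{thm:main} therefore follows from Lemmas~\ref{lem:suff}
and~\ref{lem:nec}.

\begin{lemma}\label{lem:suff}
If $G$ has a dominating set of size at most $k$, then $(k+3,G',w')$ has a Nash
equilibrium.
\end{lemma}
\begin{proof}
Enlarge the dominating set to a set $D\subseteq V$ of size exactly $k$, and put
one player on each vertex of $D\cup\{x,c,y\}$. Then every vertex of $G'$,
including every seed, is adjacent to a seed. This is clear in $A$, holds in the
clique because $k\ge2$, and holds for each $\bar v$ because $D$ meets $N[v]$.

Fix a player, and let $P$ be the set of vacant vertices adjacent to her seed and
to no other seed. By (F2), her utility is at least $|P|+1$. Every vertex outside
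$P$, her own seed included, is the seed of another player or is adjacent to such
a seed. After any move, (F1) and (F2) thus confine her region to $P$ and her new
seed, so she gets at most $|P|+1$. \qed
\end{proof}

For the converse we need one property of $A$, stated so that it also applies in
Section~\ref{ssec:positive}.

\begin{proposition}\label{prop:third}
Let a component $A$ consist of a path $x,c,y$ and any number of leaves attached
to $x$ and $y$, where all vertices other than $x$ and $y$ have weight one. If
$x$ and $y$ are seeds in a Nash equilibrium, then at least three players are in
$A$, and one of them has utility at most one.
\end{proposition}
\begin{proof}
Fix one player on $x$ and one on $y$. If they were alone in $A$, then $c$ would
be neutral. By moving to $c$, the first would gain $c$ and still dominate $x$
and its leaves. So $A$ holds a third player. Either she shares her seed, or her
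seed has weight one and all its neighbors are seeds. By (F1), she gets at most
one. \qed
\end{proof}

\begin{lemma}\label{lem:nec}
If $(k+3,G',w')$ has a Nash equilibrium, then $G$ has a dominating set of size
at most $k$.
\end{lemma}
\begin{proof}
In an equilibrium, some player dominates neither $x$ nor $y$. Her region lies in
$B$ or has at most one vertex, so her utility is at most $2n$. If $x$ were
vacant, she could move there and win $x$ and its vacant leaves, which make at
least $1+(3n+2)-(k+2)>2n$ vertices. Hence $x$ is a seed, and so is $y$. By
Proposition~\ref{prop:third}, at most $k$ players are in $B$, and some player
$p$ in $A$ has utility at most one.

Let $D=\{v\in V : v\text{ or }\bar v\text{ is a seed}\}$, so that $|D|\le k$. If
$D$ missed some $N[v]$, then $\bar v$ and all its neighbors, $v$ among them,
would be vacant. By moving to $v$, the player $p$ would then win both $v$ and
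$\bar v$, a contradiction. Thus $D$ is a dominating set of $G$. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Positive Integer Weights}\label{ssec:positive}

\begin{theorem}\label{thm:positive}
{\CD} is NP-complete on graphs with positive integer weights that consist of two
series-parallel components.
\end{theorem}

The problem belongs to NP for all graphs and weights. Indeed, if $k\ge2|V|$,
then placing at least two players on each vertex gives an equilibrium.
Otherwise, we guess a profile and simulate all moves.

For hardness we use {\sc Partition}, which is NP-complete~\cite{Garey}: given
positive integers $s_1,\dots,s_n$ with sum $2\alpha$, decide whether some set
$S$ of indices satisfies
\begin{equation}\label{eq:partition}
\sum_{j\in S}s_j=\alpha .
\end{equation}
We assume $s_j\le\alpha$ for all $j$, as otherwise the answer is no. After
scaling, we also assume that $\alpha$ and all $s_j$ are multiples of $2n+1$.

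\smallskip\noindent
[Construction of $G$ and $w$]

The component $A$ is a path $x,c,y$ with weights $4\alpha,1,4\alpha$. The
component $B$ has two adjacent vertices $b'$ and $b''$, each of weight
$3\alpha$. For each $j\in[n]$, it also has a five-cycle
$C_j=(\ell_j,z_j,r_j,v_j,u_j)$ and the edges $b'\ell_j$ and $b''r_j$, where
\[
w(\ell_j)=w(r_j)=1,\qquad w(z_j)=s_j,\qquad w(u_j)=w(v_j)=2\alpha .
\]
The graph $B$ is series-parallel with terminals $b'$ and $b''$.

\begin{lemma}
If some $S\subseteq[n]$ satisfies Eq.~\eqref{eq:partition}, then $(n+4,G,w)$ has
a Nash equilibrium.
\end{lemma}
\begin{proof}
Put one player on each of $x,c,b',b''$. For each $j$, put a player $p_j$ on
$v_j$ if $j\in S$, and on $u_j$ otherwise. Then $p_j$ dominates $u_j$ and $v_j$.
For $j\in S$, the vertex $r_j$ becomes neutral, and the player on $b'$ wins
$\ell_j$ and then $z_j$. Symmetrically, the player on $b''$ wins $z_j$ for
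$j\notin S$. So every player has utility at least $4\alpha$, and it suffices to
show that no move to a vacant vertex yields more.

A move to $y$ yields $4\alpha$. A player who moves into $C_j$ wins neither $b'$
nor $b''$, since each of them is another player's seed or is adjacent to one.
Her region therefore lies in $C_j$. If it misses $u_j$ or $v_j$, it weighs at
most $2\alpha+s_j+2\le4\alpha$.

If it contains both, then she is $p_j$, and $b'$ and $b''$ are still seeds. Her
new seed is not $\ell_j$, for then the player on $b''$ would win $r_j$ at time
two and deny her $v_j$ at time three. Symmetrically, it is not $r_j$. By (F2)
she wins neither $\ell_j$ nor $r_j$, so her region is $\{u_j,v_j\}$, of weight
$4\alpha$. \qed
\end{proof}

\begin{lemma}
If $(n+4,G,w)$ has a Nash equilibrium, then some $S\subseteq[n]$ satisfies
Eq.~\eqref{eq:partition}.
\end{lemma}
\begin{proof}
Since the weights are positive, every utility in an equilibrium is at least the
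weight of every vacant vertex. Suppose $x$ and $y$ are both seeds. By
Proposition~\ref{prop:third}, some player has utility at most one, and at most
$n+1$ players are in $B$. But then one of the $2n+2$ vertices of $B$ of weight
at least $2\alpha$ is vacant, a contradiction. Hence $x$ or $y$ is vacant, and
all utilities are at least $4\alpha$. As $A$ weighs less than $12\alpha$, at
least $n+2$ players are in $B$.

Now disregard the $2n$ vertices $\ell_j$ and $r_j$ when adding up weights. The
weight of each region in $B$ becomes a multiple of $2n+1$ that is at least
$4\alpha-2n$, so it is still at least $4\alpha$. The whole of $B$ now weighs
$4\alpha(n+2)$. Thus each region in $B$ weighs exactly $4\alpha$, and one of
them contains $b'$. The rest of that region weighs $\alpha$, and so can consist
only of vertices $z_j$. Their indices form the set $S$. \qed
\end{proof}

\subsection{Arbitrary Integer Weights}\label{ssec:arbitrary}

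\begin{theorem}\label{thm:tree}
With arbitrary integer weights, {\CD} is NP-complete on trees, and also on
forests with exactly two components.
\end{theorem}

We use the NP-complete variant of {\sc Partition} with positive integers
$s_1,\dots,s_{2n}$ of sum $2\alpha$, in which $S$ must also have size
$n$~\cite{Garey}. After doubling, $\alpha$ is an integer and every $s_j$ is at
least two. Let $\tau=3\alpha$.

\smallskip\noindent
[Construction of $T$ and $w$]

Take a path $r,b,d,r'$, and attach to $r$ a set $L$ of $2n+2$ leaves of weight
one. For each $j\in[2n]$, take a star $B_j$ with \emph{center} $m_j$ and two
\emph{tips} $u_j,v_j$, and join $m_j$ to $b$. Set
\[
w(b)=-\alpha,\quad w(d)=0,\quad w(u_j)=w(v_j)=\tau,\quad w(m_j)=s_j-2\tau .
\]
Finally, set $w(r)=w(r')=H$, where $H$ is one more than the sum of the absolute
values of all other weights. Note that a subset of $B_j$ containing $m_j$ has
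weight $s_j<\tau$ if it is all of $B_j$, and negative weight otherwise.

\smallskip
For $S\subseteq[2n]$ of size $n$, the \emph{standard profile} for $S$ puts one
player on each of $r$, $r'$ and the tips of the stars $B_j$ with $j\notin S$.
The centers of these stars become neutral, so each player on a tip gets $\tau$.
The player on $r'$ wins $r'$ and $d$, and gets $H$. The player on $r$ wins $r$,
$L$, $b$ and the remaining stars, and gets $H+|L|+X$, where
\[
X=\sum_{j\in S}s_j-\alpha .
\]

\begin{lemma}\label{lem:treesuff}
If $|S|=n$ and $S$ satisfies Eq.~\eqref{eq:partition}, then the standard profile
for $S$ is a Nash equilibrium of $(2n+2,T,w)$.
\end{lemma}
\begin{proof}
Let $R$ be the region of a player after a move. If $R$ lies inside one star, it
weighs at most $\tau$, which every player already has. Otherwise, either $R$
avoids $b$ and all stars, or it contains $b$ and the center of each star it
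meets. Since $R$ misses a tip of every $B_j$ with $j\notin S$, the vertex $b$
and the stars contribute at most $X=0$ in either case.

Only the player from $r$ can win $r$, and only the player from $r'$ can win
$r'$. A region that meets $L$ without containing $r$ is a single leaf. So the
rest of $R$ weighs at most $H+|L|$ for the player from $r$, at most $H$ for the
player from $r'$, and at most one for the others. Nobody gains. \qed
\end{proof}

\begin{lemma}\label{lem:treenec}
Every Nash equilibrium of $(2n+2,T,w)$ is the standard profile for a set $S$ of
size $n$ that satisfies Eq.~\eqref{eq:partition}.
\end{lemma}
\begin{proof}
Some player dominates neither $r$ nor $r'$. By the choice of $H$, she would gain
by moving to either of them if it were vacant, so both are seeds. Any player who
is not alone on $r$ can then get utility one at a vacant leaf in $L$. In
particular, no seed is shared.

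Call the $2n$ players who are not on $r$ or $r'$ \emph{free}. By (F2), a free
player dominates $b$ only if $b$ is her seed. She thus gets at most one on
$L\cup\{d\}$, at most $\alpha$ on $b$, and at most $s_j$ if she is in $B_j$ and
dominates $m_j$. This gives (a) below, while (b) follows from (F1) and (F2).
\begin{description}
\item[(a)] A free player has utility less than $\tau$ unless she is on a tip and
does not dominate the adjacent center.
\item[(b)] Suppose a tip of $B_j$ is vacant, and some player is on $b$, on
$m_j$, or on the other tip. Then any other player gets $\tau$ by moving to the
vacant tip.
\end{description}

Suppose a star has a player on exactly one of its tips. By (a) and (b), all
other free players are on tips and dominate no center. So all $2n$ free players
are on tips, and by parity a second star holds exactly one of them. She
dominates its center by (F2), a contradiction. Hence the players on tips come in
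pairs.

Suppose next that some free player is not on a tip. By parity there are two such
players $p$ and $q$, and both get less than $\tau$. Some star $B_j$ has both
tips vacant. For every such star, $b$ and $m_j$ are vacant, since otherwise $p$
or $q$ would gain by (b). So $p$ is on $L\cup\{d\}$ or on a center whose tips
are both seeds, and she gets at most one. Moving to $m_j$ would give her exactly
$B_j$, of weight $s_j\ge2$, a contradiction.

The profile is therefore standard for some $S$. If the player on $r$ moves into
$L$, she still wins $r$ and $L$, but $b$ becomes neutral at time three. She then
gets $H+|L|$, so $X\ge0$. If the player on $r'$ moves to $b$, she wins $b$, $d$,
$r'$ and the stars $B_j$ with $j\in S$. She then gets $H+X$, so $X\le0$. Thus
$X=0$, which is Eq.~\eqref{eq:partition}. \qed
\end{proof}

This proves Theorem~\ref{thm:tree} for trees. To obtain two components, add an
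isolated vertex of weight zero. Nobody gains by moving there in
Lemma~\ref{lem:treesuff}. Nobody stays there in Lemma~\ref{lem:treenec}, since a
vacant leaf in $L$ pays more. Both proofs are otherwise unchanged.

\end{document}
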